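# Quantile-Regression Inference With Discrete Regressors: Diophantine Limits to the Control of Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wald-type test for regression quantiles controls size adaptively if its size distortion vanishes as fast as that of the infeasible test built from the true conditional densities. The benchmark stated for two-sided inference is $n^{-1}(\log n)^3$. This paper determines when such benchmarks hold for iid samples with finitely supported regressors, smooth conditional densities and a rational quantile level. For each regular rate between $n^{-1}$ and $n^{-1/2}$, the infeasible test attains that rate for all hypotheses and densities if and only if the design points satisfy an explicit Diophantine condition. Rational designs attain $n^{-1}$. No rate faster than $n^{-1/2}$ holds for all designs, even with an intercept and one three-valued regressor. The obstruction vanishes when the regression quantile is efficient, and a randomized continuity correction removes it. Intervals based on Powell's variance estimator with bandwidth $n^{-1/3}$ inherit it.

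*Keywords:* Regression quantile, size distortion, Edgeworth expansion, Diophantine approximation.

## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be iid, with $Y_i$ scalar and $X_i\in\mathbb R^d$, $d\ge2$. Suppose that for a fixed $\alpha\in(0,1)$,
$$\Pr[Y_i\le X_i^\top\beta\mid X_i]=\alpha\quad\text{a.s.}\tag{1}$$
The regression quantile of Koenker and Bassett (1978) is asymptotically normal, with a covariance matrix that involves the conditional densities of the response. Escanciano and Goh (2019) proposed judging a Wald-type test against the infeasible test in which these densities are known. They call the rate at which that test's size distortion vanishes the *adaptive rate*. Their Corollary 1 gives $n^{-1/2}(\log n)^{3/2}$ for tests and $n^{-1}(\log n)^3$ for confidence intervals.

These rates are deduced from Portnoy (2012, Theorem 5), whose Cramér-type Condition X1 excludes regressors with finite support. Such regressors are common in experiments and surveys, and we ask how far the rates extend to them.

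Several higher-order results are available in other settings. For one sample, Hall and Sheather (1988) obtained level error $n^{-2/3}$ with an estimated density, and Goldman and Kaplan (2017) obtained $n^{-1}$ using fractional order statistics. De Angelis, Hall and Young (1993) treated smooth random designs. Portnoy (2012) obtained nearly $n^{-2/3}$ under Condition X1. Li, Lei and Wu (2026) exhibit a lattice error of order $n^{-1/2}$ for score-inversion intervals.

The closest earlier work concerns sums of discrete random variables. Sawtooth corrections go back to Esseen (1945). Their dependence on Diophantine approximation is studied by Decrouez and Hall (2013), Bobkov (2018), and Dolgopyat and Fernando (2023). In particular, the exponent in Section 4 is the one Bobkov found for sums of four-valued variables. For sums, however, lattice distributions are the worst case. For two-sided inference on regression quantiles, we find that lattice designs are harmless and that the damage comes from designs *close to* a lattice.

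In this paper we expand the size of the infeasible test with remainder $O(n^{-1})$, for every finite design, smooth conditional densities and rational $\alpha$. The expansion gives a necessary and sufficient condition on the design for each regular rate between $n^{-1}$ and $n^{-1/2}$, with no logarithmic gap. For rational designs the factor $(\log n)^3$ can be deleted. For other designs the exponent can fall to $1/2$, however smooth the densities are.

These findings do not contradict results proved under Condition X1. We do not treat continuous regressors, and the only variance estimator we analyze is that of Powell (1991).

Section 2 states the expansion, Section 3 derives its consequences for tests, and Section 4 works out an example. The appendices contain the assumptions and proofs.

## 2 The New Expansion

The regression quantile $\hat\beta_n$ minimizes $\sum_i\rho_\alpha(Y_i-X_i^\top b)$, where $\rho_\alpha(y)=y(\alpha-1\{y\le0\})$. Assumptions 1–3 in Appendix A require the following:

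- The regressor takes $K>d$ values $x_1,\ldots,x_K$, with probabilities $\lambda_k$.
- The conditional densities are twice continuously differentiable near the quantile, where they take values $f_k>0$.
- The level $\alpha$ is rational with denominator $D$, and ties between minimizers are broken lexicographically.

Let $\mathcal X$ have rows $x_k^\top$. Put $a_k=\lambda_kf_k$, $A=\operatorname{diag}(a_k)$, $\Lambda=\operatorname{diag}(\lambda_k)$, $\sigma^2=\alpha(1-\alpha)$, $\ell=K-d$ and
$$G=\mathcal X^\top A\mathcal X,\qquad H=\mathcal X^\top\Lambda\mathcal X,\qquad V=\sigma^2G^{-1}HG^{-1}.$$
Define Gaussian vectors
$$u\sim N(0,\sigma^2\Lambda),\qquad z=-G^{-1}\mathcal X^\top u,\qquad v=u+A\mathcal Xz .\tag{2}$$
Then $z\sim N(0,V)$ and $\mathcal X^\top v=0$.

Call $I\subset\{1,\ldots,K\}$ a *basis* if $(x_k)_{k\in I}$ is a basis of $\mathbb R^d$. For $k\in I$, define $\theta^{Ik}\in\mathbb R^\ell$ by
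$$x_j=\sum_{k\in I}\theta^{Ik}_jx_k\qquad(j\notin I).$$
Since $v_k=-\theta^{Ik}\cdot v_{I^c}$, the vector $u$ is an invertible linear function of $(v_{I^c},z)$. Let $g_I(s,z)$ be the density of this pair. The weights
$$\omega_I=\frac{(\det\mathcal X_I)^2\prod_{k\in I}a_k}{\det G}$$
sum to one by the Cauchy–Binet formula. For a Borel set $B=-B$, put
$$\gamma_{Ik}^B(s)=-\frac{\omega_I}{\sigma^2\lambda_k}\int_Bu_k(s,z)\,g_I(s,z)\,dz .$$
This is an odd Schwartz function, with seminorms bounded uniformly in $B$.

Finally, let $\psi(y)=y-\lfloor y\rfloor-\frac12$ for $y\notin\mathbb Z$, with $\psi=0$ on $\mathbb Z$. Set
$$M=D\sqrt n,\qquad T_M(\theta;\gamma)=M^{-\ell}\sum_{N\in\mathbb Z^\ell}\psi(\theta\cdot N)\,\gamma(N/M).$$

Consider $H_0:R\beta=r_0$, where $R$ is $J\times d$ of rank $J$. With $H_n=n^{-1}\sum_iX_iX_i^\top$, the infeasible level-$\tau$ test rejects when
$$n\sigma^{-2}(R\hat\beta_n-r_0)^\top(RG^{-1}H_nG^{-1}R^\top)^{-1}(R\hat\beta_n-r_0)>\chi^2_{J,\tau}.\tag{3}$$
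Let $\Delta_n$ be its null rejection probability minus $\tau$. For $J=1$, $|\Delta_n|$ is the level error of the two-sided Wald interval.

**Theorem 1.** *Under Assumptions 1–3, uniformly over Borel sets $B=-B$,*
$$\Pr[\sqrt n(\hat\beta_n-\beta)\in B]=\Pr[z\in B]+\mathcal S_n(B)+O(n^{-1}),$$
*where*
$$\mathcal S_n(B)=\frac1M\sum_I\sum_{k\in I}T_M(\theta^{Ik};\gamma^B_{Ik}).$$
*In addition, $\Delta_n=-\mathcal S_n(B_0)+O(n^{-1})$, where $B_0=\{z:z^\top R^\top(RVR^\top)^{-1}Rz\le\chi^2_{J,\tau}\}$.*

The term $\mathcal S_n$ comes from rounding. The fitted plane passes through one order statistic in each cell of a basis, and its rank is a real number rounded to an integer. In a rational design the rounding error has a bounded period, and its effect cancels over symmetric sets. Near a rational design it has a component that varies slowly with $v$. If $v$ is correlated with $z$, this component moves the estimate systematically toward or away from $\beta$.

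## 3 Wald-Type Tests With Discrete Regressors

Call $\kappa:[1,\infty)\to(0,\infty)$ *regular* if $\kappa(t)$ is nondecreasing and $\kappa(t)/t$ is nonincreasing. We ask when
$$\Delta_n=O\left(\frac1{\sqrt n\,\kappa(\sqrt n)}\right).\tag{4}$$
The choice $\kappa(t)=t$ gives $n^{-1}$, and $\kappa(t)=t/(3+\log t)^3$ gives $n^{-1}(\log n)^3$.

Let $\|y\|$ be the sup-norm distance from $y$ to the integer lattice. Let $\Theta$ be the finite set of those $\theta^{Ik}$ that have an irrational coordinate. The relevant condition, which is vacuous when $\Theta$ is empty, is
$$\inf_{\theta\in\Theta}\ \inf_{q\in\mathbb N}\ \frac{q}{\kappa(1/\|q\theta\|)}>0.\tag{5}$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\kappa$ is regular.*

1. *If (5) holds, then (4) holds for every $R$ and $\tau$.*
2. *If (5) fails, there is a hyperplane spanned by design points with the following property. Let $J=1$ and let $R^\top$ lie outside the hyperplane. Then for Lebesgue-almost every $(f_1,\ldots,f_K)$, and all $\tau$ outside a countable set depending on $R$ and $f$,*
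$$\limsup_{n\to\infty}\sqrt n\,\kappa(\sqrt n)\,|\Delta_n|=\infty .$$

**Corollary 1.** *Under Assumptions 1–3, the following hold.*

1. *Every fixed design has $\Delta_n=o(n^{-1/2})$.*
2. *If the design points have rational entries, then $\Delta_n=O(n^{-1})$. If they have algebraic entries, then $\Delta_n=O(n^{-1+\epsilon})$ for every $\epsilon>0$.*
3. *If $K\ge d+2$, almost every design with an intercept has $\Delta_n=O(n^{-1})$.*
4. *Fix $K>d$ and a positive sequence $\epsilon_n\to0$. For a residual, hence dense, set of designs with an intercept, the bound $\Delta_n=O(\epsilon_nn^{-1/2})$ fails in the sense of Theorem 2(2).*

The next result gives two situations in which the design needs no arithmetic condition.

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

1. *If $V$ equals the efficiency bound $\sigma^2(\sum_k\lambda_kf_k^2x_kx_k^\top)^{-1}$ of Newey and Powell (1990), then $\Delta_n=O(n^{-1})$. This includes the case $f_1=\cdots=f_K$.*
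2. *Let $U_1,\ldots,U_K$ be iid uniform on $[-\frac12,\frac12]$ and independent of the data. Replace $\hat\beta_n$ in (3) by the minimizer of*
$$\sum_i\rho_\alpha(Y_i-X_i^\top b)-\sum_kU_kx_k^\top b.\tag{6}$$
*The resulting test has size distortion $O(n^{-1})$.*

Part 2 is a regression version of the randomized continuity correction of Stevens (1950).

Finally, estimating $G$ in a standard way does not smooth the obstruction away. Let $\Delta_n^P$ be the size distortion when $G$ in (3) is replaced by the estimator of Powell (1991),
$$\frac1{2nh}\sum_i1\{|Y_i-X_i^\top\hat\beta_n|\le h\}X_iX_i^\top .$$

**Theorem 4.** *Under Assumptions 1–3, if $J=1$ and $n^{-1/2}\le h\le n^{-1/4}$, then for some constant $C$,*
$$\Delta_n^P=\Delta_n+O\big(\{h^2+(nh)^{-1}\}(\log n)^C\big).$$

## 4 An Example With Three Doses

Let $X=(1,Z)^\top$ with $Z\in\{0,1,\vartheta\}$ and $\vartheta>1$. Suppose that
$$Y=\beta_1+\beta_2Z+(1+\xi Z)\varepsilon,\qquad\xi\ge0,$$
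where $\varepsilon$ is independent of $Z$ and has $\alpha$-quantile zero. All conditional quantiles are then linear. We test the value of $\beta_2$. If $\xi=0$, Theorem 3 gives $\Delta_n=O(n^{-1})$ for every $\vartheta$.

Put $c=\Phi^{-1}(1-\tau/2)$, $\bar a=a_1+a_2+a_3$ and $\varrho=\operatorname{corr}(v_3,z_2)$.

**Proposition 1.** *Suppose that Assumptions 1–3 hold in this model and that $\xi>0$. Then $-1<\varrho<0$, and the following hold.*

1. *Let $\vartheta$ be irrational and $\kappa$ regular. If $\inf_qq/\kappa(1/\|q\vartheta\|)>0$, then (4) holds for all $\tau$. Otherwise (4) fails for all $\tau$ outside a countable set.*
2. *Let $p/q>1$ be a fixed reduced fraction, and let the third dose satisfy $0<\vartheta_n-p/q=o(n^{-1/2})$. Then, with the right side evaluated at $\vartheta=p/q$,*
$$\sqrt n\,\Delta_n\to\frac{\bar a\,\phi(c)}{Dq\sqrt{V_{22}}\,\det G}\left\{2\Phi\left(\frac{|\varrho|c}{\sqrt{1-\varrho^2}}\right)-1\right\}>0 .$$

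Part 1 and Corollary 1 give the following table. Its negative statements hold for all but countably many $\tau$. The second row uses Khinchin's theorem that, for almost every $\vartheta$, $\liminf q(\log q)^b\|q\vartheta\|$ is infinite if $b>1$ and zero if $b=1$.

| Third dose $\vartheta$ | Size distortion when $\xi>0$ |
|---|---|
| Rational, or $\inf_q q\lVert q\vartheta\rVert>0$ | $O(n^{-1})$, and only in these cases |
| Almost every number | $O(n^{-1}(\log n)^b)$ for every $b>1$, but not for $b=1$ |
| Irrationality exponent $\mu\in(2,\infty]$ | $\displaystyle\limsup\frac{\log\lvert\Delta_n\rvert}{\log n}=-\frac12-\frac1{2(\mu-1)}$ |

Thus the benchmark $n^{-1}(\log n)^3$ fails whenever $\mu>2$. By Theorem 4, Powell's interval with $h=n^{-1/3}$ misses the rate $n^{-2/3}$ by a power of $n$ whenever $\mu>4$.

Part 2 shows that the effect does not require exotic numbers. Take the median, equal cell probabilities, $\xi=1$ and $\tau=.05$. With doses $0,1,2$ the size is $.05+O(n^{-1})$. If the last dose is raised by any positive amount of order $o(n^{-1/2})$, the size is $.05+(C_0+o(1))n^{-1/2}$ with $C_0\approx.026$. The constant is small, but the rate changes however small the perturbation is.

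## Appendix A: Assumptions

**Assumption 1.** The sample is iid. The regressor takes $K$ values $x_1,\ldots,x_K$, which span $\mathbb R^d$, with probabilities $\lambda_k>0$. Moreover, $K>d\ge2$.

**Assumption 2.** Given $X_i=x_k$, the error $Y_i-x_k^\top\beta$ has an absolutely continuous cdf $F_k$ with $F_k(0)=\alpha$. Its density is twice continuously differentiable near zero, and $f_k=F_k'(0)>0$.

**Assumption 3.** The level $\alpha$ is rational, with denominator $D$ in lowest terms. Among minimizers, the lexicographically smallest is chosen.

Let $n_k$ be the number of observations in cell $k$, and let $\hat\lambda_k=n_k/n$. Estimators and tests may be defined arbitrarily on the exponentially unlikely event that some $\hat\lambda_k<\lambda_k/2$.

## Appendix B: Proofs of Theorems 1–3 and Corollary 1

### B.1 Proof of Theorem 1

Take $\beta=0$ and put $L=\log n$. We treat the objective (6) for fixed $U\in[-\frac12,\frac12]^K$, so that the theorem corresponds to $U=0$. In Steps 1–3 we condition on the regressors, assume that all $\hat\lambda_k\ge\lambda_k/2$, and compute the quantities of Section 2 with $\hat\lambda$ in place of $\lambda$.

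*Step 1: the exact law.* We adapt the finite-sample density of Koenker and Bassett (1978). Almost surely no fitted plane contains $d+1$ observations. The selected minimizer $b$ therefore fits exactly one observation in each cell of some basis $I$.

Let $N_k$ count the negative residuals in cell $k$. Put
$$w_j=N_j-\alpha n_j-U_j\quad(j\notin I),\qquad r_k=\alpha n_k+U_k-\theta^{Ik}\cdot w\quad(k\in I).$$
The subgradient condition at $b$ is $N_k\le r_k\le N_k+1$ for all $k\in I$.

The lexicographic minimizer is the one that remains optimal when $\sum_i\epsilon^ib_i$ is added to the objective, for all small $\epsilon>0$. This perturbation moves $r_k$ in a direction that depends only on $(I,k)$. Hence $b$ is selected exactly when
$$N_k=r_k-\tfrac12-\psi_{Ik}(r_k)\qquad(k\in I),\tag{7}$$
where $\psi_{Ik}$ is a fixed left- or right-continuous version of $\psi$.

Write $\operatorname{Bi}$ for the binomial mass function. The joint density of $(I,w,b)$ is
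$$|\det\mathcal X_I|\prod_{k\in I}n_kF_k'(x_k^\top b)\operatorname{Bi}\big(N_k;n_k-1,F_k(x_k^\top b)\big)\prod_{j\notin I}\operatorname{Bi}\big(N_j;n_j,F_j(x_j^\top b)\big).\tag{8}$$

*Step 2: local expansion.* Put $z=\sqrt n\,b$ and $s=w/\sqrt n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside probability $O(n^{-2})$ every cell's empirical cdf is within $L/\sqrt n$ of $F_k$. The subgradient condition then gives
$$\Big|\sum_k\hat\lambda_kx_k\{F_k(x_k^\top b)-\alpha\}\Big|\le CL/\sqrt n.$$
The inner product of this sum with $b$ is at least $C^{-1}\min(|b|,|b|^2)$. Hence $|s|+|z|\le CL$.

For $p$ in a compact subset of $(0,1)$ and $t=(j-mp)/\sqrt{mp(1-p)}=O(\log m)$, Stirling's formula gives
$$\operatorname{Bi}(j;m,p)=\frac{\phi(t)}{\sqrt{mp(1-p)}}\left[1+\frac{(1-2p)(t^3-3t)}{6\sqrt{mp(1-p)}}+O\left(\frac{1+t^6}m\right)\right].$$
In the $k$th factor of (8), Taylor's theorem and (7) give
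$$\frac{j-mp}{\sqrt n}=u_k+\frac{U_k-\frac12\hat\lambda_kF_k''(0)(x_k^\top z)^2+1\{k\in I\}\{\alpha-\frac12-\psi_{Ik}(r_k)\}}{\sqrt n}+O\left(\frac{1+|z|^3}n\right),$$
where $u_k=u_k(s,z)$. The relative corrections of order $n^{-1/2}$ to $p(1-p)$ and to $F_k'$ are linear in $z$. Apart from the sawtooth terms, every relative correction of order $n^{-1/2}$ to (8) is therefore an odd polynomial in $(s,z)$.

The map $(s,z)\mapsto u$ has Jacobian $\det G/|\det\mathcal X_I|$. On $|s|+|z|\le CL$, the density of $(I,w,z)$ is thus
$$n^{-\ell/2}\omega_Ig_I(s,z)\left[1+\frac1{\sqrt n}\left\{P_I(s,z)+\sum_{k\in I}\frac{\psi_{Ik}(r_k)u_k}{\sigma^2\hat\lambda_k}\right\}+O\left(\frac{(1+|s|+|z|)^6}n\right)\right],\tag{9}$$
where $P_I$ is an odd cubic polynomial with bounded coefficients.

*Step 3: summation.* Integrate (9) over $z\in B$ and sum over $w$. Removing the truncation costs $O(n^{-2})$, and the remainder contributes $O(n^{-1})$.

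For the terms $1$ and $P_I$, integration over $B$ leaves Schwartz functions of $s$ with uniformly bounded seminorms. Poisson summation replaces their lattice sums by integrals, with error $O(n^{-2})$. The integral of the $P_I$ term vanishes because $B=-B$. Up to $O(n^{-1})$, the conditional probability of $B$ is therefore
$$\Pr[z\in B]-n^{-(\ell+1)/2}\sum_{I}\sum_{k\in I}\sum_w\psi_{Ik}(\alpha n_k+U_k-\theta^{Ik}\cdot w)\,\gamma_{Ik}^B(w/\sqrt n),\tag{10}$$
where $w$ ranges over $\mathbb Z^\ell-\alpha n_{I^c}-U_{I^c}$.

*Step 4: averaging over the regressors.* We allow $B$ to be replaced by $\Gamma(\hat\lambda)B$, where $\Gamma$ is a smooth invertible matrix function and $\Gamma(\lambda)$ is the identity. The acceptance region of (3) has this form with $B=B_0$.

After a change of variables, the first term of (10) is a function of $\hat\lambda$ whose second derivatives are bounded uniformly in $B$. Its mean differs from its value at $\lambda$ by $O(n^{-1})$. Replacing $\hat\lambda$ by $\lambda$ in $\gamma_{Ik}^B$ costs $O(n^{-1/2}E|\hat\lambda-\lambda|)=O(n^{-1})$.

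Now set $U=0$. The $(I,k)$ term depends on the regressors only through the residues of $n_j$ modulo $D$, for $j\in I^c\cup\{k\}$. At least one cell is omitted, since $d\ge2$. Each nontrivial character of these residues therefore has mean $(\sum_j\lambda_j\zeta_j)^n$, with roots of unity $\zeta_j$ that are not all equal. The residues are consequently uniform up to an exponentially small error.

Average over them, using $\sum_{i=0}^{D-1}\psi_{Ik}(y+i/D)=\psi_{Ik}(Dy)$. The $(I,k)$ term becomes
$$-M^{-\ell-1}\sum_{N\in\mathbb Z^\ell}\psi_{Ik}(-\theta^{Ik}\cdot N)\,\gamma_{Ik}^B(N/M).$$
Terms with $\theta^{Ik}\cdot N\in\mathbb Z$ cancel in pairs because $\gamma_{Ik}^B$ is odd. What remains is $M^{-1}T_M(\theta^{Ik};\gamma_{Ik}^B)$. ∎

The constants in this proof depend on the design points only through bounds on $|x_k|$ and $1/|\det\mathcal X_I|$. They depend on the $F_k$ only through the local bounds in Assumption 2.

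### B.2 Sawtooth sums

Define
$$Q_M(\theta)=\min_{m\in\mathbb N}m(1+M\|m\theta\|),\qquad \|\gamma\|_*=\max_{|\nu|\le\ell+5}\sup_s\,(1+|s|^2)^\ell|\partial^\nu\gamma(s)|.$$

**Lemma 1.** *Let $\gamma$ be an odd Schwartz function and let $M\ge1$.*

*(a) $|T_M(\theta;\gamma)|\le C\|\gamma\|_*/Q_M(\theta)$.*

*(b) If $\theta\in\mathbb Q^\ell$, then $|T_M(\theta;\gamma)|\le C_\theta\|\gamma\|_*/M$.*

*(c) Along a sequence $M\to\infty$, let $q\in\mathbb N$ and $p\in\mathbb Z^\ell$ have no common factor. Suppose that $q=o(M)$, $Q_M(\theta)\ge q/C$ and $M(q\theta-p)\to\eta\ne0$. Then*
$$qT_M(\theta;\gamma)\to\int\psi(\eta\cdot s)\gamma(s)\,ds.$$

*Proof.* We use Vaaler's (1985) approximation, as stated in Graham and Kolesnik (1991, Theorem A.6). There is a continuous function $W:[0,1]\to[0,1]$ with $W(0)=1$ such that, for every integer $P\ge1$ and all $y$,
$$\left|\psi(y)+\sum_{1\le|m|\le P}W\Big(\frac{|m|}{P+1}\Big)\frac{e^{2\pi imy}}{2\pi im}\right|\le\frac1{2P+2}\sum_{|m|\le P}\Big(1-\frac{|m|}{P+1}\Big)e^{2\pi imy}.$$

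Put $w_m=(1+M\|m\theta\|)^{-1}$ and $Q=Q_M(\theta)$. By Poisson summation,
$$S(m):=M^{-\ell}\sum_Ne^{2\pi im\theta\cdot N}\gamma(N/M)=\sum_{p'\in\mathbb Z^\ell}\hat\gamma\big(M(p'-m\theta)\big),$$
so $|S(m)|\le C\|\gamma\|_*w_m^5$. The same bound holds for the majorant $\|\gamma\|_*(1+|s|^2)^{-\ell}$ of $|\gamma|$. Therefore
$$T_M(\theta;\gamma)=-\sum_{1\le|m|\le P}W\Big(\frac{|m|}{P+1}\Big)\frac{S(m)}{2\pi im}+O\left(\frac{\|\gamma\|_*}P\sum_{m=0}^Pw_m^5\right).\tag{11}$$

By definition, $w_m/m\le1/Q$ for $m\ge1$. Hence distinct integers with $w_m\ge2^{-j}$ are at least $Q/2^{j+1}$ apart. Summing over $j$ gives
$$\sum_{m=0}^Pw_m^2\le C(1+P/Q).\tag{12}$$
Taking $P=\lceil Q\rceil$ proves (a).

For (b), split $N$ into residue classes modulo a common denominator of $\theta$. The sawtooth is constant on each class. The corresponding Riemann sum of $\gamma$ is $O(\|\gamma\|_*/M)$, because $\int\gamma=0$.

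For (c), take $P=\lfloor M/(4|\eta|_\infty)\rfloor$. Eventually $|m(\theta-p/q)|_\infty\le1/(3q)$ for all $m\le P$. If $q\nmid m$, then $\|mp/q\|\ge1/q$, and so $w_m\le2q/M$. By (12), these $m$ contribute to (11) at most a constant times
$$\sum_{m\le P,\ q\nmid m}\frac{w_m^5}m\le\frac CQ\Big(\frac qM\Big)^2\Big(1+\frac PQ\Big)=O(1/M).$$

For $m=jq\le P$ we have $w_m\le C/(1+j)$, so these terms contribute $O(1/M)$ to the remainder. For fixed $j$, $S(jq)\to\hat\gamma(-j\eta)$ and $jq/P\to0$. Dominated convergence gives
$$qT_M(\theta;\gamma)\to-\sum_{j\ne0}\frac{\hat\gamma(-j\eta)}{2\pi ij}.$$
This is the stated integral, since the Fourier series of $\psi$ converges boundedly. ∎

### B.3 Proof of Theorem 2

Regularity implies that $\kappa(M)\le\kappa(1)M$, that $\kappa(M)\asymp\kappa(\sqrt n)$, and that
$$\kappa(t')(1+t/t')\ge\kappa(t)\qquad(t,t'\ge1).\tag{13}$$
Under (5), it follows that $Q_M(\theta)\ge\kappa(M)/C$ for every $\theta\in\Theta$. Theorem 1 and Lemma 1(a),(b) prove part 1.

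Now suppose that (5) fails. We must show that the terms of $\mathcal S_n$ do not cancel.

*Step 1: choice of sample sizes.* Let $(\theta,q)$ minimize $m/\kappa(1/\|m\theta'\|)$ over $\theta'\in\Theta$ and $m\le m_0$. Let $m_0\to\infty$ along a subsequence on which $\theta=\theta^{Ik}$ is fixed. Put $t=1/\|q\theta\|$, and let $p$ be an integer vector nearest to $q\theta$.

Then $q/\kappa(t)\to0$, so $t\to\infty$ and $q/t\to0$. By minimality, $q$ and $p$ have no common factor. Minimality and (13) also give $m(1+t\|m\theta'\|)\ge q$ for $m\le q$, and this inequality is trivial for $m>q$. Thus $Q_t(\theta')\ge q$ for all $\theta'\in\Theta$.

Pass to a subsequence on which $t(q\theta-p)\to\eta\ne0$. Choose $n$ so that $M/t\to1$. Then
$$q/\kappa(M)\to0,\qquad \min_{\theta'\in\Theta}Q_M(\theta')\ge q/C,\qquad M(q\theta-p)\to\eta\ne0.\tag{14}$$

*Step 2: choice of basis.* Extend $\theta$ to $y\in\mathbb R^K$ by setting $y_k=1$ and $y_j=0$ for $j\in I\setminus\{k\}$. Extend $\eta$ by zeros. We claim that we can arrange
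$$\sum_j\lambda_j\eta_jy_j\ne0.\tag{15}$$

If this sum vanishes, choose $l$ with $\eta_l\ne0$. Necessarily $y_l\ne0$. Exchange $k$ for $l$ in the basis, which replaces $y$ by $y/y_l$. The same primitive integer vector $(p,q)$, up to sign, now gives an approximation with denominator $|p_l|\sim|y_l|q$. Its limiting scaled error is $\pm(\eta-\eta_ly/y_l)$. After relabeling, both (14) and (15) hold.

The hyperplane in the theorem is the span of $\{x_j:j\in I\setminus\{k\}\}$.

*Step 3: the limit.* By (14) and Lemma 1(a),(b), the linear functionals $qT_M(\theta^{I'k'};\cdot)$ on odd Schwartz functions are bounded by $C\|\cdot\|_*$. By separability, they converge along a subsequence to functionals $\mathcal L_{I'k'}$ with the same bound. Lemma 1(c) identifies
$$\mathcal L_{Ik}(\gamma)=\int\psi(\eta\cdot s)\gamma(s)\,ds.$$

Put $c=\Phi^{-1}(1-\tau/2)$ and $\zeta=Rz/\sqrt{RVR^\top}$. Since $qM/n\to0$, Theorem 1 gives, for every $f$ and $c$,
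$$-qM\Delta_n\to\Xi(f,c):=\sum_{I'}\sum_{k'\in I'}\mathcal L_{I'k'}(\gamma^{B_0}_{I'k'}).$$

Each $\gamma^{B_0}_{I'k'}(s)$ is an integral over $|\zeta|\le c$ of a linear form times a nondegenerate Gaussian density in $(s,\zeta)$. The coefficients are analytic in $f$. As a function of $(f,c)$, it therefore extends locally to a holomorphic map into the odd Schwartz functions. Hence $\Xi$ is real-analytic on $(0,\infty)^{K+1}$.

*Step 4: $\Xi$ is not identically zero.* Take $f_j=\Omega^2$ for $j\in I\setminus\{k\}$, $f_k=\Omega$ and $f_j=1$ otherwise. Let $\Omega\to\infty$, so that $\omega_I\to1$.

Use coordinates in which $(x_j)_{j\in I}$ is the standard basis. Then $G=A_I+O(1)$, and (2) gives
$$a_kz_k\to-y\cdot u,\qquad a_kz_j\to0\ \ (j\in I\setminus\{k\}),\qquad v_{I^c}\to u_{I^c}.$$
Because $R^\top$ lies outside the hyperplane, $\zeta\to\pm\zeta_0$. Here $\zeta_0=y\cdot u/\varsigma$ and $\varsigma^2=\operatorname{Var}(y\cdot u)$.

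The pair $(u_{I^c},\zeta_0)$ is nondegenerate, since $y_k=1$. Thus all the functions $\gamma^{B_0}_{I'k'}/\omega_{I'}$ converge in Schwartz space. Terms with $I'\ne I$ vanish in the limit because $\omega_{I'}\to0$. Terms with $I'=I$ and $k'\ne k$ vanish because $u_{k'}$ is independent of $(u_{I^c},\zeta_0)$. Gaussian integration by parts in $u_k$ now gives
$$\Xi(f,c)\to-\frac{E[\psi(\eta\cdot u)\,u_k1\{|\zeta_0|\le c\}]}{\sigma^2\lambda_k}=\frac{2\phi(c)}\varsigma E[\psi(\eta\cdot u)\mid\zeta_0=c].$$

Given $\zeta_0=c$, the variable $\eta\cdot u$ is $N(b_0c,\nu^2)$ with $\nu>0$, and $b_0\ne0$ by (15). The last conditional expectation equals
$$-\sum_{j\ge1}\frac{e^{-2\pi^2j^2\nu^2}}{\pi j}\sin(2\pi jb_0c),\tag{16}$$
which is a nonzero analytic function of $c$.

It follows that $\Xi(f,\cdot)$ has only isolated zeros for almost every $f$. Away from these zeros, $\sqrt n\,\kappa(\sqrt n)|\Delta_n|\asymp\kappa(M)/q\to\infty$ along the chosen sample sizes. ∎

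### B.4 Proof of Corollary 1

Part 1 follows from Theorem 1 and Lemma 1, because $Q_M(\theta)\to\infty$ for each $\theta\in\Theta$.

For part 2, rational designs have $\Theta=\emptyset$. For algebraic designs, Roth's (1955) theorem applied to an irrational coordinate gives $\|q\theta\|\ge C_\epsilon^{-1}q^{-1-\epsilon}$ for every $\epsilon>0$. So (5) holds with $\kappa(t)=t^{1/(1+\epsilon)}$.

With an intercept and the basis points held fixed, $\theta_j^{Ik}$ is a nonconstant affine function of $x_j$. The map from designs to $\theta^{Ik}$ is therefore a submersion on an open dense set of full measure. Preimages of null sets are null, and preimages of residual sets are residual.

If $\ell\ge2$, the Borel–Cantelli lemma gives $\|q\theta\|\ge1/q$ for all large $q$ and almost every $\theta$. This proves part 3.

For part 4, take $\kappa(t)=\inf_n(1+t/\sqrt n)/\epsilon_n$. This function is regular and unbounded, and $\kappa(\sqrt n)\le2/\epsilon_n$. For each $j$, the set of $\theta$ such that $q/\kappa(1/\|q\theta\|)<1/j$ for some $q$ contains a punctured neighborhood of every rational point. Hence (5) fails on a residual set, and Theorem 2(2) applies. ∎

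### B.5 Proof of Theorem 3

Since $u=v-A\mathcal Xz$, the conditional covariance of $z$ given $v$ is $\sigma^2(\mathcal X^\top A\Lambda^{-1}A\mathcal X)^{-1}$. This is the stated efficiency bound. If it equals $V$, then $z$ and $v$ are independent.

Using $u_k=v_k-a_kx_k^\top z$ and $B=-B$, we then obtain $\gamma^B_{Ik}=\Pr[z\in B]\,\gamma_{Ik}^{\mathbb R^d}$. Hence $\mathcal S_n(B)=\Pr[z\in B]\,\mathcal S_n(\mathbb R^d)$. Theorem 1 with $B=\mathbb R^d$ shows that $\mathcal S_n(\mathbb R^d)=O(n^{-1})$, which proves part 1.

For part 2, note that $U_k$ enters the $(I,k)$ term of (10) only through the sawtooth. That term has mean zero over $U_k$. Step 4 of B.1 handles the Gaussian term. ∎

## Appendix C: Proof of Theorem 4

Put $\epsilon=(nh)^{-1/2}$ and $\delta_n=h^2+\epsilon^2$, and let $\tilde O$ hide powers of $L$. We use the inequalities $n^{-1/2}\le\min(h,\epsilon)$ and $h\epsilon\le\delta_n$.

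Condition on the regressors, with $|\hat\lambda-\lambda|\le L/\sqrt n$. For a vector $a$, let $S(a)$ be the standard error of $\sqrt nR\hat\beta_n$ computed from $\sum_ka_kx_kx_k^\top$ and $H_n$. Put $\hat a_k=\hat\lambda_kf_k$ and $\zeta=Rz/S(\hat a)$. Powell's matrix is $\sum_k\tilde a_kx_kx_k^\top$, where $2nh\tilde a_k$ counts the residuals of cell $k$ in $[-h,h]$. The test accepts when $|\zeta|\le cS(\tilde a)/S(\hat a)$.

Condition further on $(I,w,z)$, with $|s|+|z|\le CL$. By (7), the nonfitted observations are constrained only by the signs of their residuals. Apart from a fitted observation, $2nh\tilde a_k$ is therefore a sum of two independent binomials, independently across cells. With $y=x_k^\top b$, their sizes are
$$n_kF_k(y)+\sqrt n\,u_k+\tilde O(1),\qquad n_k\{1-F_k(y)\}-\sqrt n\,u_k+\tilde O(1),$$
and their success probabilities are
$$\frac{F_k(y)-F_k(y-h)}{F_k(y)},\qquad\frac{F_k(y+h)-F_k(y)}{1-F_k(y)}.$$
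Thus the mean of $\tilde a_k-\hat a_k$ is $n^{-1/2}$ times a linear form in $(s,z)$, plus $\tilde O(\delta_n)$. Its variance is $\frac12\hat a_k\epsilon^2\{1+\tilde O(h)\}$.

By Bernstein's inequality, outside probability $O(n^{-2})$ we have $|\tilde a-\hat a|\le C\epsilon L$ and
$$S(\tilde a)/S(\hat a)=1+\nabla\log S(\hat a)\cdot(\tilde a-\hat a)+\tilde O(\epsilon^2).$$
The gradient is bounded away from zero, because $S$ is homogeneous of degree $-1$. The linear term has mean $n^{-1/2}l(s,z)+\tilde O(\delta_n)$ and variance $\epsilon_0^2\{1+\tilde O(h)\}$. Here the linear form $l$ and the number $\epsilon_0\asymp\epsilon$ depend only on the regressors.

The Berry–Esseen error for this term is $O(\epsilon)$. Put $t=(1-|\zeta|/c)/\epsilon_0$. Expanding $\Phi$, the conditional acceptance probability minus $1\{|\zeta|\le c\}$ equals
$$\Phi(t)-1\{t\ge0\}+\frac{l(s,z)\phi(t)}{\sqrt n\,\epsilon_0}+\tilde O(\delta_n/\epsilon)\,1\{|t|\le L^2\}+O(n^{-2}).\tag{17}$$

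Integrate (17) against (9), replacing lattice sums by integrals as in Step 3 of B.1. The contributions are as follows.

- The band $|t|\le L^2$ has mass $\tilde O(\epsilon)$, so the error term contributes $\tilde O(\delta_n)$.
- The corrections to the Gaussian density in (9) contribute $\tilde O(\epsilon n^{-1/2})$.
- The term containing $l$ is odd, so its Gaussian integral is zero.
- The Gaussian integral of $\Phi(t)-1\{t\ge0\}$ is $O(\epsilon^2)$, since this function is odd in $t$ and decays rapidly.

The acceptance probability is thus $\Pr[|\zeta|\le c]+\tilde O(\delta_n)$. The region $\{|\zeta|\le c\}$ has the form $\Gamma(\hat\lambda)B_0$. By Step 4 of B.1, its probability is $1-\tau+\mathcal S_n(B_0)+O(n^{-1})$. Comparison with Theorem 1 completes the proof. ∎

## Appendix D: Proof of Proposition 1

The kernel of $\mathcal X^\top$ is spanned by $e=(\vartheta-1,-\vartheta,1)^\top$. So $v=v_3e$, where $v_3=e^\top A^{-1}u/e^\top A^{-1}e$.

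Since $1/f_k$ is proportional to $1+\xi Z_k$, the vector $\operatorname{Cov}(\mathcal X^\top u,v_3)$ is a positive multiple of $(0,\xi\vartheta(\vartheta-1))^\top$. Hence $\varrho<0$. Also $\varrho>-1$, because $(v_3,z)$ is nondegenerate.

For $I^c=\{j\}$ we have $\theta^{Ik}=-e_k/e_j$. A reduced fraction $p/q$ gives the vector $e^0=(p-q,-p,q)^\top$, whose entries are pairwise coprime. Put $\delta=q\vartheta-p$, and let $\iota_{jk}=\pm1$ according as $k\equiv j\pm1\pmod3$. For $p/q>1$, direct calculation gives
$$|e_j^0|\,\theta^{Ik}+\operatorname{sgn}(e_j)e_k^0=-\iota_{jk}\delta/|e_j|.\tag{18}$$
Close rational approximations to the six numbers $\theta^{Ik}$ therefore correspond to one another, with denominators and errors changed by bounded factors. Since $\kappa(2t)\le2\kappa(t)$, condition (5) is equivalent to the condition on $\vartheta$ in part 1. Theorem 2(1) gives sufficiency.

We treat necessity and part 2 together. In both cases we claim that, for an odd function $\chi$,
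$$qT_M(\theta^{Ik};\gamma_{Ik}^{B_0})\to\frac{\iota_{jk}\omega_I}{e_j\sigma^2\lambda_k}E[\chi(v_3)u_k1\{z\in B_0\}].\tag{19}$$

If (5) fails, use the sequence (14). Along it, $M\delta\to\eta\ne0$ and $|e_j^0|/q\to|e_j|$. By (18), Lemma 1(c) applies to all six terms and gives (19) with $\chi(t)=\psi(\eta t)$.

In part 2, Theorem 1 applies uniformly by the remark after its proof. Split the sum defining $T_M$ into residue classes modulo $|e_j^0|$, and note that $M\delta\to0$. For bounded $N/M$, the sawtooth tends to a constant on each nonzero class. These classes contribute nothing in the limit, because $\int\gamma=0$. On the zero class the sawtooth tends to $\frac12\iota_{jk}\operatorname{sgn}N$. Dominated convergence gives (19) with $\chi(t)=-\frac12\operatorname{sgn}t$.

If $I=\{k,l\}$, then $\iota_{jk}e_j=\det(x_k,x_l)$ and $\omega_I=e_j^2a_ka_l/\det G$. Also, $\sum_la_l\det(x_k,x_l)=x_k^\top b_*$, where $b_*=(\sum_la_lZ_l,\,-\bar a)^\top$. The six limits in (19) therefore sum to
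$$\frac1{\det G}E\left[\chi(v_3)1\{z\in B_0\}\sum_k\frac{a_ku_k\,x_k^\top b_*}{\sigma^2\lambda_k}\right].$$
The inner sum is the derivative of the log density of $(v_3,z)$ with respect to $z$ in the direction $b_*$. Integrating over the slab $B_0$ yields
$$qM\Delta_n\to\frac{2\bar a\,\phi(c)}{\sqrt{V_{22}}\,\det G}\,E\big[\chi(v_3)\,\big|\,z_2=c\sqrt{V_{22}}\big].$$

In part 1, the conditional expectation has the form (16), with $b_0\ne0$ because $\varrho\ne0$. It has only countably many zeros, and $\kappa(M)/q\to\infty$, so (4) fails at every other level.

In part 2, the conditional expectation equals $\Phi(|\varrho|c/\sqrt{1-\varrho^2})-\frac12$, which gives the stated limit. ∎
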